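# Optimal tests for circular symmetry in high dimension: the exact power envelope against unitary mixtures of independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for circular symmetry of a random vector in $\mathbb C^d$ as $d$ and the sample size $n$ tend to infinity. The alternatives are unknown unitary mixtures of $d$ independent bounded sources of equal power, observed in Gaussian noise. Of these sources, $r$ share a fixed law whose only non-circular moment up to order $k$ is $\mathbb ES^k$, as for PSK and square QAM signals. For $k\ge3$ we determine the exact asymptotic maximin power, for every $r\le d$ and for $n$ up to an explicit multiple of $d$. For $k=2$ we do so when $n,r=o(d)$. A simple bootstrap test, valid under every circularly symmetric law, attains this power. We also obtain the relative efficiency of the characteristic function test of Henze, Lafaye de Micheaux and Meintanis for weight parameters $O(d^{-1/2})$, and the order of the required sample size.

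## 1 Introduction

Let $Z_1,\ldots,Z_n$ be independent copies of a random column vector $Z$ in $\mathbb C^d$. Write $z^{\rm H}$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or Frobenius norm. We consider the hypothesis of circular symmetry,
$$H_0:\quad e^{i\vartheta}Z\ \text{ has the same law as }Z\text{ for every real }\vartheta .$$
Henze, Lafaye de Micheaux and Meintanis [9] test $H_0$ by a weighted $L^2$-distance between empirical characteristic functions. For a Gaussian weight with parameter $\lambda>0$, their statistic is
$$T_{n,\lambda}=\frac{4\pi}n\sum_{j,l=1}^n\Big[e^{-\lambda\|Z_j-Z_l\|^2}-e^{-\lambda(\|Z_j\|^2+\|Z_l\|^2)}I_0\big(2\lambda|Z_j^{\rm H}Z_l|\big)\Big],\tag{1.1}$$
where $I_0$ is the modified Bessel function of order zero. They calibrate it by replacing each $Z_j$ with $e^{i\Theta_j}Z_j$, for independent uniform angles $\Theta_j$. The *bootstrap test* based on a statistic rejects if the statistic exceeds the $(1-\alpha)$-quantile of its conditional law under these rotations. It has level $\alpha\in(0,1)$ for every $n$ and every circularly symmetric law.

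The theory in [9] keeps $d$ fixed. The simulations there show that the power falls as $d$ grows, and the choice of $\lambda$ is left open. To decide whether the loss is due to the statistic or to the problem, one must know how much power any test can have. We determine this power in a standard model of array processing.

Fix an integer $k\ge2$ and a complex random variable $S$ with $|S|\le b$ such that
$$\kappa:=\mathbb ES^k\ne0,\qquad \mathbb E[S^p\bar S^q]=0\ \text{ for all other }p>q\ge0\text{ with }p+q\le k.\tag{1.2}$$
The second condition holds whenever the law of $S$ is invariant under rotation by $2\pi/k$. Thus (1.2) covers $k$-ary phase shift keying (PSK) and, with $k=4$, square quadrature amplitude modulation (QAM). It also covers the discrete and the contaminated example of [9, Sections 5.3 and 5.5]. For $k=2$ it only says that $S$ is centred and improper.

Put $\gamma=\mathbb E|S|^2$ and $v=1+\gamma$, and let $\tilde S=e^{i\Theta}S$ with an independent uniform angle $\Theta$. For $0\le r\le d$, let $X\in\mathbb C^d$ have the coordinates
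$$X^{(a)}=S^{(a)}+N^{(a)},\qquad a=1,\ldots,d.$$
All variables on the right are independent, and the $N^{(a)}$ are standard complex normal, ${\rm CN}(0,1)$. The source $S^{(a)}$ is distributed as $S$ for $a\le r$ and as $\tilde S$ for $a>r$. Let $P_{r,U}$ be the law of $Z=UX$, where $U$ is an unknown unitary matrix. It satisfies $H_0$ exactly when $r=0$. Define
$$\delta_d=\frac{n\,r\,|\kappa|^2}{\sqrt{k!}\;v^k\,d^{k/2}} .$$

Our main result (Theorems 2.1 and 3.1) is as follows. Let $n,d\to\infty$ and $\delta_d\to\delta<\infty$. If $k\ge3$, suppose that $\limsup n/d<1/(1+L)$, with the constant $L$ of Remark 1.1. If $k=2$, suppose that $n,r=o(d)$. Then
$$\sup_{F}\ \inf_U\ \mathbb E_{r,U}F\ \longrightarrow\ \Phi\big(\Phi^{-1}(\alpha)+\delta\big),\tag{1.3}$$
where $F$ ranges over all level-$\alpha$ tests of $H_0$ and $\Phi$ is the standard normal distribution function. The limit is attained by the bootstrap test based on
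$$R_n=\sum_{j<l}{\rm Re}\,(Z_j^{\rm H}Z_l)^k .$$
The upper bound also applies to tests that know $r$ and the law of $S$, and that keep their level only under the laws $P_{0,U}$.

Tests of circularity in signal processing mostly rely on second moments; see [18], and [4] for normal vectors of growing dimension. Second moments carry no signal when $k\ge3$. Exact limits of detection are known for a fixed number of spikes in Gaussian noise [6, 14, 15]. For a single non-Gaussian direction, the necessary sample size is known to be of order $d$ [5, 17], and estimation of a large mixing matrix is treated in [1]. Gram matrices of non-Gaussian samples are compared with Gaussian ensembles in [3], roughly for $n^3\ll d$. In (1.3), all $d$ sources are non-Gaussian under both hypotheses, and $n$ may be proportional to $d$. This is a problem of extensive rank, and [2] describes the obstacles that such problems present. We know of no earlier exact power envelope in this setting.

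The proof changes one source at a time, as in Lindeberg's method (see [12]), and it uses second moments over a Haar unitary matrix, as is usual for spiked models. These tools alone lose a constant factor, because they treat the other sources as known. The new step is Lemma 3.3. It shows that, for every unitarily invariant test, making one source non-circular has the same effect as *reweighting $k$ other coordinates* by an explicit polynomial. Averaging over the choice of those coordinates restores the exact constant.

**Remark 1.1.** Let $L>0$ be any constant such that
$$\mathbb E\exp\big(2{\rm Re}\,s'^{\rm H}Ms\big)\le\det({\rm I}-MM^{\rm H})^{-L}\tag{1.4}$$
for all square matrices $M$ of order $k+1$ with $\|M\|_{\rm op}<1$. Here the $2k+2$ coordinates of $s$ and $s'$ are independent, and each may be distributed as $S$ or as $\tilde S$.

One can always take $L=2(k+1)b^4$. Indeed, Hoeffding's lemma bounds the left side by $\mathbb E\exp(2b^2\|Ms\|^2)\le\exp(L\|M\|^2)$, and $\det({\rm I}-MM^{\rm H})\le e^{-\|M\|^2}$.

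For square QAM with $4^j$ points and $\gamma\le1$, one can take $L=\gamma^2$. In this case the real and imaginary parts of $S$ are independent weighted sums of random signs. The moment generating functions of $S$ and $\tilde S$ are therefore dominated by that of ${\rm CN}(0,\gamma)$. Applying this to $s'$ and then to $s$ gives the bound $\det({\rm I}-\gamma^2MM^{\rm H})^{-1}$, and $1-\gamma^2x\ge(1-x)^{\gamma^2}$ on $[0,1]$.

**Remark 1.2.** For $r=d$ and for 3-PSK and 4-PSK, respectively,
$$\delta_d=\frac n{\sqrt{6d}}\Big(\frac\gamma{1+\gamma}\Big)^3,\qquad \delta_d=\frac n{\sqrt{24}\,d}\Big(\frac\gamma{1+\gamma}\Big)^4 .$$
Formula (1.3) gives the whole power curve, $0\le\delta<\infty$, if $k=3$ and $r\gg\sqrt d$, or if $k=2$ and $1\ll r\ll d$. For $k=4$ the restriction on $n/d$ bounds $\delta$. For 4-PSK, the values of $L$ above give $\delta<0.01$, so no test has useful power in this range. Section 5 shows that some restriction on $n/d$ is necessary. We do not determine the largest admissible ratio.

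**Remark 1.3.** The noise cannot be omitted. Without it, if $r=d$ and $S=\pm1\pm i$, then $Z_1^{\rm H}Z_2$ is a non-zero Gaussian integer with probability tending to one. This event has probability zero under $H_0$.

Section 2 derives the power of $R_n$, and Section 3 proves its optimality. Section 4 compares $T_{n,\lambda}$ with $R_n$. Section 5 gives the order of the required sample size, also for well-conditioned mixing matrices that are not unitary.

## 2 The test statistic and its power

All limits are taken as $d\to\infty$, with $n=n_d\to\infty$ and $r=r_d$. **In Sections 2–4 we assume $r=o(d)$ if $k=2$.** The letter $C$ denotes constants that do not depend on $n,d,r$.

The statistic $R_n$ can be computed in $O(n^2d)$ operations, and its law does not depend on $U$. Put $\tilde R_n=2R_n/(n\sqrt{k!}\,v^kd^{k/2})$.

**Theorem 2.1.** *Suppose that $\delta_d\to\delta\in[0,\infty)$. Under $P_{r,U}$ we have $\tilde R_n\xrightarrow{\mathcal D}{\rm N}(\delta,1)$, and the power of the bootstrap test based on $R_n$ tends to $\Phi(\Phi^{-1}(\alpha)+\delta)$.*

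We use two lemmas, which will be needed again later. Let $H=H_d$ be a real symmetric kernel, and let $H_{jl}$ be its value at the $j$th and $l$th of $n$ i.i.d. observations. Let $\mathcal K$ be its integral operator on $L^2$ of their common law, and put
$$V_n=\frac{\sqrt2}n\sum_{j<l}H_{jl}.$$

**Lemma 2.2.** *Suppose that $\mathcal K$ is positive semidefinite or that $\mathcal K1=0$. If*
$$\mathbb EH_{12}^2\to1,\qquad \mathbb EH_{12}^4=O(1),\qquad \|\mathcal K\|_{\rm op}\to0,\qquad n\,\mathbb EH_{12}/\sqrt2\to\mu<\infty,$$
*then $V_n\xrightarrow{\mathcal D}{\rm N}(\mu,1)$.*

*Proof.* The constant term in Hoeffding's decomposition of $V_n$ tends to $\mu$. The linear term has variance at most
$$2n\|\mathcal K1\|_2^2\le2n\|\mathcal K\|_{\rm op}\,\mathbb EH_{12},\tag{2.1}$$
which tends to zero. The degenerate kernel $H^\circ$ has second moment tending to 1 and bounded fourth moment. Its operator $\mathcal K^\circ$ is a compression of $\mathcal K$, so ${\rm tr}(\mathcal K^{\circ})^4\le\|\mathcal K\|^2_{\rm op}\mathbb E(H^\circ_{12})^2\to0$.

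Hall's theorem [8, Theorem 1] states that $\sum_{j<l}H^\circ_{jl}$ is asymptotically normal, with mean zero and variance $n^2\mathbb E(H^\circ_{12})^2/2$, provided that
$${\rm tr}(\mathcal K^{\circ})^4+n^{-1}\mathbb E(H^\circ_{12})^4=o\big([\mathbb E(H^\circ_{12})^2]^2\big).$$
We have just verified this condition. ∎

Next put
$$\xi_{jl}=\frac{Z_j^{\rm H}Z_l}{v\sqrt d},\qquad \zeta_j=\frac{\|Z_j\|^2-vd}{v\sqrt d},\qquad \omega=\frac{{\rm Var}|X^{(1)}|^2}{v^2}.$$
The $\xi_{jl}$, $j<l$, and the $\zeta_j$ are normalized sums of $d$ independent, centred, uniformly subexponential terms. Each of their exponential moments is therefore bounded for large $d$. By the multivariate central limit theorem, the variables with indices at most 4 converge jointly to independent limits, with laws ${\rm CN}(0,1)$ and ${\rm N}(0,\omega)$, respectively. This uses $\mathbb EX^{(a)}=0$ for all $a$, and $\mathbb E(X^{(a)})^2=0$ for all but $o(d)$ indices.

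**Lemma 2.3.** *Let $H_{12}=f_d(\xi_{12},\zeta_1,\zeta_2)$ be a real symmetric positive semidefinite kernel, with $f_d$ continuous. Suppose that*

1. *$f_d\to f$ locally uniformly, and $\mathbb Ef^2=1$ under the above limit law;*
2. *$|f_d(\xi,\zeta,\zeta')|\le C\exp\{C(|\xi|+|\zeta|+|\zeta'|)\}$;*
3. *the average of $f_d(e^{i\vartheta}\xi,\zeta,\zeta')$ over $\vartheta$ vanishes.*

*If $n\,\mathbb EH_{12}/\sqrt2\to\mu<\infty$, then $V_n\xrightarrow{\mathcal D}{\rm N}(\mu,1)$, and the power of the bootstrap test based on $V_n$ tends to $\Phi(\Phi^{-1}(\alpha)+\mu)$.*

*Proof.* Uniform integrability gives $\mathbb EH_{12}^2\to1$ and $\mathbb EH_{12}^4=O(1)$. It also gives
$$\|\mathcal K\|_{\rm op}^4\le\mathbb E[H_{12}H_{23}H_{34}H_{41}]\to0,$$
because in the limit the four factors are independent and centred, given the $\zeta$'s. Hence Lemma 2.2 applies.

Let $H'$ and $H''$ be the kernels formed with two independent sets of bootstrap angles. Rotations do not alter the joint limit of the $\xi$'s and $\zeta$'s, so these kernels obey the same three estimates. By condition 3 they are degenerate and uncorrelated. Lemma 2.2 therefore applies to $xH'+yH''$ whenever $x^2+y^2=1$.

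Thus the two resampled statistics converge to independent standard normal variables. As in [10], the conditional distribution function of the resampled statistic has mean tending to $\Phi$ and variance tending to zero at each point. The critical value consequently tends to $\Phi^{-1}(1-\alpha)$ in probability. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.3 with $f_d=\sqrt{2/k!}\,{\rm Re}\,\xi^k$, for which $V_n=\tilde R_n$. The kernel is positive semidefinite, since $(z^{\rm H}w)^k$ is the inner product of $z^{\otimes k}$ and $w^{\otimes k}$. By (1.2),
$$\mathbb E(Z_1^{\rm H}Z_2)^k=\|\mathbb EX^{\otimes k}\|^2=r|\kappa|^2 .$$
Hence $n\,\mathbb EH_{12}/\sqrt2=\delta_d$. ∎

## 3 Asymptotic optimality

Let $\bar P_r=\int P_{r,U}^{\otimes n}\,{\rm d}U$, where ${\rm d}U$ is the Haar probability measure.

**Theorem 3.1.** *Let $1\le r\le d$ and $\delta_d\to\delta\in[0,\infty)$. Assume that $\limsup n/d<1/(1+L)$ if $k\ge3$, and that $n,r=o(d)$ if $k=2$. Then every sequence of tests $F_d$ with $\int F_d\,{\rm d}\bar P_0\le\alpha$ satisfies*
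$$\limsup_{d\to\infty}\int F_d\,{\rm d}\bar P_r\le\Phi\big(\Phi^{-1}(\alpha)+\delta\big).$$
*Together with Theorem 2.1, this gives (1.3).*

The likelihood ratio $\Lambda_d={\rm d}\bar P_r/{\rm d}\bar P_0$ involves integrals over the unitary group and over all $dn$ source values. It nevertheless reduces to the single statistic $R_n$.

**Corollary 3.2.** *Under the conditions of Theorem 3.1,*
$$\log\Lambda_d-\delta\tilde R_n+\delta^2/2\to0\quad\text{in }\bar P_0\text{-probability}.$$

Let $\mathbf X$ be the $d\times n$ matrix whose columns $X_1,\ldots,X_n$ are independent copies of $X$. Write $\mathbb E_i$ for the expectation when exactly the first $i$ sources are non-circular. For $1\le i\le r$, let $\mathcal A_i$ be the family of $k$-element subsets of $\{1,\ldots,d\}\setminus\{i\}$ if $k\ge3$, and of $\{r+1,\ldots,d\}$ if $k=2$. In both cases $|\mathcal A_i|\sim d^k/k!$, and the coordinates involved satisfy $\mathbb EX^{(a)}=\mathbb E(X^{(a)})^2=0$. For $A\in\mathcal A_i$ put
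$$x_A=\prod_{a\in A}x^{(a)},\qquad W_A=\sum_{j\ne l}\overline{(X_j)_A}\,(X_l)_A,\qquad c=\frac{|\kappa|^2}{k!\,v^{2k}} .$$

**Lemma 3.3.** *Under the conditions of Theorem 3.1,*
$$\mathbb E_iF(\mathbf X)-\mathbb E_{i-1}F(\mathbf X)-c\,\mathbb E_{i-1}[F(\mathbf X)W_A]=o\big(nd^{-k/2}\big),\tag{3.1}$$
*uniformly in $i\le r$, in $A\in\mathcal A_i$, and in all measurable $F$ with values in $[0,1]$ that are invariant under left multiplication by unitary matrices.*

*Proof.* Put $D=k+1$ and $m=d-n$. There is a $\theta>0$ such that, for large $d$,
$$m-2D-Ln\ge2\theta d.\tag{3.2}$$

*Step 1: reduction to $D$ sources.* Condition on the source values in the rows outside $A\cup\{i\}$. They form $n$ vectors in a coordinate subspace of dimension $d-D\ge n$. Choose an $n$-dimensional subspace $E$ of it that contains these vectors, and condition also on the projection of the noise onto $E$. The conditioning variables have the same law under $\mathbb E_i$ and $\mathbb E_{i-1}$.

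Take an orthonormal basis of $E^\perp$ that begins with the coordinate vectors indexed by $i$ and by $A$. In this basis, the projection of $\mathbf X$ onto $E^\perp$ is an $m\times n$ matrix $Y$ with independent entries. Its first $D$ rows, which we number $0,\ldots,k$, are the rows $i$ and $A$ of $\mathbf X$. Its other rows are pure noise. Conditionally, $F$ is a unitarily invariant function of $Y$, and it suffices to prove (3.1) for all such functions.

Let $\mathcal G$ be the law of an $m\times n$ matrix of independent ${\rm CN}(0,1)$ entries. Let $y^j\in\mathbb C^D$ consist of the first $D$ entries of column $j$. For $s,y\in\mathbb C^D$ put
$$\ell_s(y)=\exp(2{\rm Re}\,s^{\rm H}y-\|s\|^2),\qquad u(y)=y_1\cdots y_k .$$
Let $h_0$ and $h_1$ be the averages of $\ell_s$ over the $D$ sources under $\mathbb E_{i-1}$ and $\mathbb E_i$, and let $\eta=h_1-h_0$. There are at most $2^k$ possible pairs $(h_0,h_1)$, so all estimates below are uniform.

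The left side of (3.1) equals $\int F\Psi\,{\rm d}\mathcal G$, where
$$\Psi=\prod_jh_1(y^j)-\Big(1+c\sum_{j\ne l}\bar u(y^j)u(y^l)\Big)\prod_jh_0(y^j)=\sum_{J\ne\emptyset}B_J\prod_{j\notin J}h_0(y^j).\tag{3.3}$$
Here $J\subset\{1,\ldots,n\}$, and $B_J=\prod_{j\in J}\eta(y^j)$ if $|J|\neq2$. For two-element sets, $B_{\{j,l\}}=B(y^j,y^l)$ with
$$B(y,z)=\eta(y)\eta(z)-c\,\{\bar u(y)u(z)+u(y)\bar u(z)\}\,h_0(y)h_0(z).$$

Multiplying row 0 by $e^{i\vartheta}$ preserves $F$, $\mathcal G$ and $h_0$, while $\eta$ averages to zero over $\vartheta$. The terms with $|J|=1$ thus contribute nothing. Let $\Psi'$ be the sum of the other terms, and let $V$ be a Haar unitary matrix of order $m$. Invariance and the Cauchy–Schwarz inequality give
$$\Big(\int F\Psi'\,{\rm d}\mathcal G\Big)^2\le\int\big(\mathbb E_V\Psi'(VY)\big)^2{\rm d}\mathcal G=\mathbb E_V\!\int\Psi'(Y)\Psi'(VY)\,{\rm d}\mathcal G=:\mathbb E\,Q(M).$$
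The last integral depends only on the upper left $D\times D$ block $M$ of $V$. We must show that $\mathbb EQ(M)=o(n^2d^{-k})$.

*Step 2: one column.* Given $V$, the columns are independent. The first $D$ entries of corresponding columns of $Y$ and $VY$ are jointly circular normal vectors $y,y'$, each standard, with $\mathbb Ey'y^{\rm H}=M$. Define the bilinear form $[f,f']=\mathbb Ef(y)f'(y')$.

We use the following standard facts on Hermite expansions [11, Chapters 3 and 4]. Let $f_\nu$ be the component of $f\in L^2$ of Hermite degree $\nu$.

* We have $[f,f']=\sum_\nu[f_\nu,f'_\nu]$. The $\nu$th term is a homogeneous polynomial of degree $\nu$ in $M$ and $\bar M$, bounded in modulus by $\|M\|_{\rm op}^\nu\|f_\nu\|_2\|f'_\nu\|_2$.
* The transform $\hat f(t)=\mathbb Ef(y+t)$ is injective, and it maps $f_\nu$ to the Taylor term of degree $\nu$ of $\hat f$. It fixes holomorphic and antiholomorphic polynomials.

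The same facts hold for functions of two columns, and we use the same bracket for them.

The transform of $\ell_s$ is $\exp(2{\rm Re}\,s^{\rm H}t)$, and that of $u\ell_s$ is $u(s+t)\exp(2{\rm Re}\,s^{\rm H}t)$. Averaging over $s$ and using (1.2), we find
$$\begin{aligned}\hat h_0(t)&=1+\gamma\|t\|^2+O(\|t\|^3),\\ \hat\eta(t)&=(\kappa\bar t_0^{\,k}+\bar\kappa t_0^k)/k!+O(\|t\|^{k+1}),\\ \widehat{uh_0}(t)&=v^ku(t)+O(\|t\|^{k+1}).\end{aligned}\tag{3.4}$$
So the expansions of $\eta$, $uh_0$ and $\bar uh_0$ begin in degree $k$, and
$$|[f,f']|\le C\|M\|^k\quad\text{for }f,f'\in\{h_0,\eta,uh_0,\bar uh_0\},\text{ not both equal to }h_0.\tag{3.5}$$
The first three components of $h_0$ are $1$, $0$ and $\gamma(\|y\|^2-D)$. Therefore
$$a(M):=[h_0,h_0]=1+\gamma^2\|M\|^2+O(\|M\|^3).\tag{3.6}$$
Finally, $[\ell_s,\ell_{s'}]=\exp(2{\rm Re}\,s'^{\rm H}Ms)$. By Jensen's inequality and (1.4),
$$1\le[f,f']\le\det({\rm I}-MM^{\rm H})^{-L}\quad\text{for }f,f'\in\{h_0,h_1\}.\tag{3.7}$$

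*Step 3: only pairs of columns matter.* For $m\ge2D$, the block $M$ has the density
$$c_m\det({\rm I}-MM^{\rm H})^{m-2D},\qquad\|M\|_{\rm op}<1;$$
see [7, Section 3.8]. Rescaling by $\sqrt m$ shows that $c_m\sim(m/\pi)^{D^2}$. By (3.2), this density multiplied by $\det({\rm I}-MM^{\rm H})^{-Ln}$ is at most
$$Cd^{D^2}\exp(-2\theta d\|M\|^2).\tag{3.8}$$

Expand $Q(M)$ as a sum over pairs of sets $J,J'$, both of size at least two. The pairs with $|J\cup J'|=2$ contribute $\binom n2[B,B]\,a(M)^{n-2}$. There are at most $\binom nj3^j$ pairs with $|J\cup J'|=j$. By (3.5) and $a(M)\ge1$, each of them contributes at most $(C\|M\|^k)^ja(M)^n$ in modulus. Summing over $j\ge3$, we obtain a constant $C_1$ with
$$\Big|Q(M)-\binom n2[B,B]\,a(M)^{n-2}\Big|\le\big(C_1n\|M\|^k\big)^3\exp\big(C_1n\|M\|^k\big)\,a(M)^n.\tag{3.9}$$

Fix $\varepsilon\in(0,1)$ such that $C_1n\varepsilon^{k-2}\le\theta d$ for large $d$. For $k=2$ this holds because $n=o(d)$. By (3.7) and (3.8), the expectation of the right side of (3.9) over $\{\|M\|\le\varepsilon\}$ is at most
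$$Cn^3d^{D^2}\int\|M\|^{3k}e^{-\theta d\|M\|^2}{\rm d}M=O(n^3d^{-3k/2})=o(n^2d^{-k}).$$

On $\{\|M\|>\varepsilon\}$ we use the first expression in (3.3). It shows that $\Psi'$ is a linear combination, with bounded coefficients, of $O(n^2)$ products over the columns. In each product, all but at most two factors equal $h_0$ or $h_1$. Hence (3.7) gives $|Q(M)|\le Cn^4\det({\rm I}-MM^{\rm H})^{-Ln}$. By (3.8), this region contributes an amount that is exponentially small in $d$.

It remains to prove that
$$m^k\,\mathbb E\big\{[B,B]\,a(M)^{n-2}\,\mathbf 1(\|M\|\le\varepsilon)\big\}\to0.\tag{3.10}$$

*Step 4: cancellation.* By (3.4) and the choice of $c$, the expansion of $B$ begins in degree $2k$, with the component $B_*=\beta_0+\bar\beta_0+\beta+\bar\beta$, where
$$\beta_0=\frac{\bar\kappa^2}{k!^2}\,y_0^kz_0^k,\qquad \beta=\frac{|\kappa|^2}{k!}\Big(\frac{\bar y_0^{\,k}z_0^k}{k!}-\bar u(y)u(z)\Big).$$
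Thus $[B,B]=q(M)+O(\|M\|^{2k+1})$, where $q(M)=[B_*,B_*]$ is homogeneous of degree $2k$.

Pass to a subsequence along which $n/m\to\rho$, and substitute $M=G/\sqrt m$. By (3.6) and dominated convergence, with the bound (3.8), the left side of (3.10) tends to
$$\pi^{-D^2}\int q(G)\exp\{-(1-\rho\gamma^2)\|G\|^2\}\,{\rm d}G .$$
The same bound shows that $1-\rho\gamma^2>0$. By homogeneity, the limit is a multiple of $\mathbb Eq(G)$ for a matrix $G$ of independent ${\rm CN}(0,1)$ entries. The other $n-2$ columns have merely rescaled $G$, which is why the argument works when $n$ is proportional to $d$.

In a single column, the bracket of two holomorphic forms of degree $k$ vanishes, because $(y,y')$ is circular. Hence $q=2{\rm Re}[\beta_0,\bar\beta_0]+2{\rm Re}[\beta,\bar\beta]$. Wick's formula gives
$$[\bar y_0^{\,k},y_0^k]=k!M_{00}^k,\quad[\bar y_0^{\,k},u]=k!\prod_{a=1}^kM_{a0},\quad[\bar u,y_0^k]=k!\prod_{a=1}^kM_{0a},\quad[\bar u,u]={\rm per}\,M',$$
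where ${\rm per}\,M'$ is the permanent of $(M_{aa'})_{1\le a,a'\le k}$. So $[\beta_0,\bar\beta_0]$ is a multiple of $\bar M_{00}^{2k}$, which has mean zero at $M=G$. Moreover,
$$[\beta,\bar\beta]=\frac{|\kappa|^4}{k!^2}\Big\{|M_{00}|^{2k}-k!\prod_{a=1}^k|M_{a0}|^2-k!\prod_{a=1}^k|M_{0a}|^2+|{\rm per}\,M'|^2\Big\}.$$
At $M=G$, the expression in braces has mean $k!-k!-k!+k!=0$. This proves (3.10). ∎

*Proof of Theorem 3.1.* Put $F(\mathbf X)=\int F_d(U\mathbf X)\,{\rm d}U$ and $\pi_i=\mathbb E_iF$. Then $F$ is invariant, $\pi_0\le\alpha$, and $\pi_r=\int F_d\,{\rm d}\bar P_r$. Put $\delta'=\delta_d/r$. This is a constant multiple of $nd^{-k/2}$ and tends to zero.

Fix $i$, write $N=|\mathcal A_i|$, and consider the kernel
$$H(x,x')=\frac1{v^k\sqrt{2N}}\sum_{A\in\mathcal A_i}\big(\bar x_Ax'_A+x_A\bar x'_A\big).$$
Under $\mathbb E_{i-1}$, the $2N$ functions $v^{-k/2}x_A$ and $v^{-k/2}\bar x_A$ are centred and orthonormal. So $H$ is degenerate, $\mathbb EH_{12}^2=1$ and $\|\mathcal K\|_{\rm op}=(2N)^{-1/2}$. In the expansion of $\mathbb EH_{12}^4$, a quadruple of sets contributes only if each of its indices occurs at least twice. There are $O(d^{2k})=O(N^2)$ such quadruples, so $\mathbb EH_{12}^4=O(1)$.

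By Lemma 2.2, the corresponding statistic $\Xi_i=(\sqrt2/n)\sum_{j<l}H_{jl}$ is asymptotically standard normal along every sequence $i=i_d$. Since $\mathbb E_{i-1}\Xi_i^2\le1$, it follows that
$$\sup_{i\le r}\ \sup_{z\in\mathbb R}\big|\mathbb E_{i-1}(\Xi_i-z)_+-\mathbb E(\Xi-z)_+\big|\to0,\qquad\Xi\sim{\rm N}(0,1).\tag{3.11}$$

The average of $cW_A$ over $A\in\mathcal A_i$ is $cv^knN^{-1/2}\Xi_i=\delta'(1+o(1))\,\Xi_i$. Averaging (3.1) therefore gives, uniformly in $i$,
$$\pi_i-\pi_{i-1}=\delta'\big\{\mathbb E_{i-1}[F\Xi_i]+o(1)\big\}.$$

Let $g(x)=\Phi'(\Phi^{-1}(x))$ be the Gaussian isoperimetric function, with $g(0)=g(1)=0$. We have $F\Xi_i\le(\Xi_i-z)_++zF$ for every $z$. Choose $z=-\Phi^{-1}(\pi_{i-1})$ and use (3.11). This yields a sequence $\varepsilon_d\to0$ such that
$$\pi_i\le\pi_{i-1}+\delta'\{g(\pi_{i-1})+\varepsilon_d\},\qquad1\le i\le r.\tag{3.12}$$
If $\pi_{i-1}\in\{0,1\}$, then $F$ is almost surely constant and (3.12) holds as well.

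Fix $\epsilon>0$ and put $p_i=\Phi\big(\Phi^{-1}(\alpha)+(1+\epsilon)i\delta'\big)$. For $i\le r$, these numbers lie in a fixed interval $[\alpha,p^*]$ with $p^*<1$, on which $g$ is bounded away from zero. Hence, for large $d$,
$$p_i-p_{i-1}=(1+\epsilon)\delta'g(p_{i-1})+O(\delta'^2)\ge\delta'\{g(p_{i-1})+\varepsilon_d\}.$$
Since $g'=-\Phi^{-1}$, the map $x\mapsto x+\delta'g(x)$ is increasing on $[0,p^*]$ for large $d$. Induction in (3.12) now gives $\pi_i\le p_i$ for all $i\le r$. Take $i=r$, let $d\to\infty$, and then let $\epsilon\to0$. ∎

*Proof of Corollary 3.2.* Put $\Lambda=\exp(\delta\Xi-\delta^2/2)$ with $\Xi\sim{\rm N}(0,1)$. For $x>0$,
$$\int(\Lambda_d-x)_+\,{\rm d}\bar P_0=\bar P_r(\Lambda_d>x)-x\bar P_0(\Lambda_d>x).$$
Consider a subsequence along which $\bar P_0(\Lambda_d>x)\to\alpha'$. If $\alpha'<1$, apply Theorem 3.1 with levels decreasing to $\alpha'$. The upper limit of the right side is then at most
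$$\Phi(\Phi^{-1}(\alpha')+\delta)-x\alpha'=\mathbb E\big[(\Lambda-x)\mathbf 1\{\Xi>-\Phi^{-1}(\alpha')\}\big]\le\mathbb E(\Lambda-x)_+ ,$$
and for $\alpha'=1$ this bound is trivial. In particular, $\Lambda_d$ is uniformly integrable under $\bar P_0$.

Let $(\Lambda_\infty,\Xi)$ be a subsequential weak limit of $(\Lambda_d,\tilde R_n)$ under $\bar P_0$. Theorem 2.1, applied with $r$ and with $0$, shows that $\Xi$ is standard normal and that $\mathbb E[\Lambda_\infty\mid\Xi]=\Lambda$. We have also shown that $\mathbb E(\Lambda_\infty-x)_+\le\mathbb E(\Lambda-x)_+$. So the conditional Jensen inequality is an equality for every rational $x>0$. Given $\Xi$, the law of $\Lambda_\infty$ cannot then charge both sides of any such $x$. Hence $\Lambda_\infty=\Lambda$ almost surely, which proves the assertion. ∎

## 4 The role of the weight function

We return to the statistic (1.1). For $t>0$ define
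$${\rm eff}(t)=\left\{\frac{2\,t^{2k}\,e^{-2\omega t^2}}{k!\,\big(e^{2t^2}-I_0(2t^2)\big)}\right\}^{1/2}.$$

**Theorem 4.1.** *Let $\lambda=t_d/(v\sqrt d)$ for a bounded positive sequence $t_d$, and suppose that $\delta_d\,{\rm eff}(t_d)\to\mu<\infty$. Under $P_{r,U}$, the power of the bootstrap test based on $T_{n,\lambda}$ tends to $\Phi(\Phi^{-1}(\alpha)+\mu)$.*

*Proof.* We may assume that $t=t_d$ converges. The diagonal terms of (1.1) are unchanged by the bootstrap and can be dropped. The summand with indices $1,2$ equals $e^{-2\lambda vd}\,w_t(\xi_{12},\zeta_1,\zeta_2)$, where
$$w_t(\xi,\zeta,\zeta')=e^{-t(\zeta+\zeta')}\big\{e^{2t{\rm Re}\,\xi}-I_0(2t|\xi|)\big\}=e^{-t(\zeta+\zeta')}\sum_{p\ne q}\frac{t^{p+q}\xi^p\bar\xi^q}{p!\,q!}.\tag{4.1}$$
The series shows that the kernel is positive semidefinite and has zero angular average. Under the limit law of Section 2, its second moment is
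$$\sigma^2(t)=e^{(4\omega+2)t^2}\big(e^{2t^2}-I_0(2t^2)\big).$$
Thus $f_d=w_t/\sigma(t)$ satisfies conditions 1–3 of Lemma 2.3. This includes the case $t\to0$, in which $f=\sqrt2\,{\rm Re}\,\xi$.

To find the mean, let $x,x'$ be independent copies of $S+N^{(1)}$, which also satisfies the moment conditions (1.2). Put $\psi(\vartheta)=\mathbb E\exp(-\lambda|x-e^{i\vartheta}x'|^2)$, and let $\bar\psi$ be its average over $\vartheta$.

Each term of $\mathbb E|x-e^{i\vartheta}x'|^{2j}$ that depends on $\vartheta$ contains two moments $\mathbb Ex^p\bar x^q$ with $p\ne q$, whose orders add up to $2j$. Such terms first appear for $j=k$. Taylor's formula therefore gives
$$\psi(\vartheta)-\bar\psi=\frac{2|\kappa|^2}{k!}\lambda^k\cos k\vartheta+O(\lambda^{k+1}),\qquad \log\bar\psi=-2v\lambda+(\omega+1)v^2\lambda^2+O(\lambda^3).$$
The coordinates of $X$ are independent, and $r\lambda^k\to0$. Hence
$$\mathbb Ew_t=e^{2\lambda vd}\,\bar\psi^{\,d-r}\Big\{\psi(0)^r-\frac1{2\pi}\int_{-\pi}^\pi\psi(\vartheta)^r{\rm d}\vartheta\Big\}\sim e^{(\omega+1)t^2}\,\frac{2r|\kappa|^2\lambda^k}{k!}.$$
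It follows that $n\,\mathbb Ew_t/(\sqrt2\sigma(t))\sim\delta_d\,{\rm eff}(t)$, and Lemma 2.3 completes the proof. ∎

Since $\delta_d$ is proportional to $n$, the test based on $T_{n,\lambda}$ needs $1/{\rm eff}(t)$ times as many observations as that based on $R_n$ to reach the same power. With $x=t^2$ we have
$$e^{2x}-I_0(2x)=2x+x^2+\tfrac43x^3+\tfrac5{12}x^4+\tfrac4{15}x^5+\tfrac{11}{180}x^6+\cdots,\tag{4.2}$$
a series with positive coefficients. This has three consequences.

* The function $\log{\rm eff}$ is strictly concave in $\log t$ and tends to $-\infty$ at both ends. It has a unique maximizer $t^*$, so $\lambda=t^*/(v\sqrt d)$ is the best choice among all $\lambda=O(d^{-1/2})$.
* As $t\to0$, we have ${\rm eff}(t)\sim t^{k-1}/\sqrt{k!}$. The scaling $\lambda\asymp1/d$ of the median heuristic thus requires $n\asymp d^{k-1/2}/r$. For $d$ sources of type 4-PSK, this is $d^{5/2}$ in place of $d$. The weak response of two-sample kernel tests to higher moments under this scaling was established in [19].
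* Even $t^*$ is inefficient, because the terms of (4.1) other than $(p,q)=(k,0),(0,k)$ add variance but no signal of leading order. For $k=4$, apply the inequality of arithmetic and geometric means to the terms of degrees 3 and 5, and of degrees 2 and 6, in (4.2). The series then exceeds $2.1\,x^4$, so ${\rm eff}(t)<1/5$ for every $t$.

## 5 The required sample size

We now allow any $k\ge2$ and $1\le r\le d$, and we enlarge the model to
$$Z=\Gamma\,(S^{(1)},\ldots,S^{(d)})^\top+(N^{(1)},\ldots,N^{(d)})^\top .$$
Here $\Gamma$ is an unknown matrix whose singular values lie in $[1/K,K]$, for a fixed $K\ge1$. Unitary matrices give the previous model. Let $\varphi_n(s)=n^{-1}\sum_j\exp(i\,{\rm Re}\,s^{\rm H}Z_j)$, and put
$$\tau_n=\sup_{\|s\|\le1}\ \sup_\vartheta\,|\varphi_n(s)-\varphi_n(e^{i\vartheta}s)|.$$
This is the Kolmogorov–Smirnov type statistic mentioned in [9], restricted to the unit ball.

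**Theorem 5.1.** *Let $n,d\to\infty$, and put $n^*=\min(d^{k/2}/r,\,d)$.*

*(a) There is a constant $C_0$, depending only on $K$ and the law of $S$, such that for $n\ge C_0d$ the power of the bootstrap test based on $\tau_n$ tends to one, uniformly in $\Gamma$.*

*(b) If $n/n^*\to0$, the minimal power over $\Gamma$ of any level-$\alpha$ test is at most $\alpha+o(1)$.*

*(c) Suppose that $n/n^*\to\infty$, and reject $H_0$ if either of the bootstrap tests based on $R_n$ and $\tau_n$ rejects at level $\alpha/2$. The power of this test tends to one, uniformly in $\Gamma$.*

*Proof.* (a) Let $\varphi$ and $\varphi_S$ be the characteristic functions of $Z$ and $S$. Since $\kappa\ne0$, the function $\varphi_S$ is not rotation invariant on the disc $|s_0|\le1/K$. For such $s_0$, the solution of $\Gamma^{\rm H}s=(s_0,0,\ldots,0)^\top$ satisfies $\|s\|\le1$ and $\varphi(s)=e^{-\|s\|^2/4}\varphi_S(s_0)$. The population version of $\tau_n$ is therefore at least a constant $\Delta>0$.

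Apply symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] to the functions $\sin$ and $\cos-1$. This gives
$$\mathbb E\sup_{\|s\|\le1}|\varphi_n(s)-\varphi(s)|\le8\big(\mathbb E\|Z\|^2/n\big)^{1/2}\le8\big\{(1+K^2\gamma)\,d/n\big\}^{1/2}.$$
The supremum has variance $O(1/n)$, because one observation changes it by at most $2/n$. Both bounds also hold for the rotated sample, which is unconditionally i.i.d. from a circularly symmetric law.

Choose $C_0$ so that the displayed bound is at most $\Delta/5$. Then $\tau_n\ge3\Delta/5-o_{\mathbb P}(1)$, whereas the resampled statistic is at most $2\Delta/5+o_{\mathbb P}(1)$. By Markov's inequality, the critical value is at most $\Delta/2$ with probability tending to one.

(b) Here $\delta_d\to0$ and $n=o(d)$. If $k=2$, then also $r=o(d)$. So Theorem 3.1 applies with $\delta=0$.

(c) By part (a) and a subsequence argument, we may assume that $\delta_d\to\infty$. Let $H(z,w)=d^{-k/2}{\rm Re}(z^{\rm H}w)^k$, and let $e_a$ denote the coordinate vectors. Since $\mathbb EZ^{\otimes k}=\kappa\,\Gamma^{\otimes k}\sum_{a\le r}e_a^{\otimes k}$,
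$$n\,\mathbb EH_{12}\ge K^{-2k}|\kappa|^2\,nr\,d^{-k/2}\to\infty .$$
Linear forms in $Z$ of unit norm are uniformly sub-Gaussian, so $\mathbb E|Z_1^{\rm H}Z_2|^{2k}=O(d^k)$. Hence $\mathbb EH_{12}^2$ and $\|\mathcal K\|_{\rm op}$ are bounded. By (2.1), the variance of $V_n$ is $O(1+n\,\mathbb EH_{12})$, and so $V_n\to\infty$ in probability. The resampled statistic has bounded second moment, so its critical value is bounded in probability. ∎

For unitary mixing and $k\ge5$, the maximin power thus tends to $\alpha$ if $\limsup n/d<1/(1+L)$, and to one if $n\ge C_0d$. For $k=4$ it follows the curve (1.3) in the first range and tends to one in the second, where $\delta$ may still be finite. Hence (1.3) cannot hold for all ratios $n/d$.
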